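\documentclass[10pt,reqno]{article}

\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{xcolor}
\usepackage[colorlinks=true,linkcolor=blue!50!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\tn}[1]{\lvert #1 \rvert_{\bbT}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
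\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\title{Resonances in Hoeffding's inequality\\for Markov chains with a right spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hoeffding's inequality holds for arbitrary bounded time-dependent observables of a stationary Markov chain with an absolute spectral gap. We determine how much time dependence is admissible when only the right spectral gap, that of \((P+P^\ast)/2\), is known to be at least \(1-\lambda\), where \(0\le\lambda<1\). We consider real observables bounded by \(1\) that are trigonometric sums in time, with frequencies in a set \(\Omega\). A Hoeffding inequality holds uniformly over these chains and observables if and only if \(\Omega\) stays a positive distance away from the Farey frequencies \(2\pi a/q\), \(0<a<q\le 2\pi/\arccos\lambda\). For a single frequency we find the best variance proxy up to absolute constants, for every frequency and every \(\lambda\). At badly approximable frequencies its order is \((1-\lambda)^{-2}\), the square of what an absolute gap gives. For the band \([-\omega,\omega]\) its order is \(1/(\cos\omega-\lambda)\), provided that \(\cos\omega-\lambda\ge(1-\lambda)^2/2\). The lower bounds come from explicit random walks on cyclic groups. For the matching upper bounds, we turn a deviation of small entropy cost into an approximate eigenfunction and test the gap on its harmonics.
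\end{abstract}

\section{Introduction}

Consider a stationary Markov chain \((X_t)\) with state space \(\cX\), kernel \(P\) and invariant law \(\mu\). For measurable functions \(f_t:\cX\to[-1,1]\), put
\begin{equation}
S_n:=\sum_{t=1}^n\big(f_t(X_t)-\mu(f_t)\big).
\end{equation}
A Hoeffding inequality with constant \(H\) is the bound
\begin{equation}
\label{eq:hoeffding}
\bbE e^{\theta S_n}\le\exp\big(Hn\theta^2/2\big),
\qquad n\ge1,\quad\theta\in\bbR,
\end{equation}
which gives \(\bbP\{S_n\ge\varepsilon\}\le\exp(-\varepsilon^2/(2Hn))\) for \(\varepsilon>0\). Our question is how far the spectral assumption behind such a bound can be weakened.

\medskip
Let \(\Pi\) be the projection of \(L^2(\mu)\) onto the constants. If \(\norm{P-\Pi}\le\lambda<1\), then~\eqref{eq:hoeffding} holds with \(H=(1+\lambda)/(1-\lambda)\) for every sequence \((f_t)\). This is a theorem of~\citet{fan2021}, for which \citet{kachaiev2026} has found a short proof through the Le\'on--Perron operator \(Q_\lambda:=\lambda I+(1-\lambda)\Pi\). A weaker assumption is the Poincar\'e inequality, or \emph{right spectral gap},
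\begin{equation}
\label{eq:right-gap}
\tfrac12(P+P^\ast)\preceq Q_\lambda .
\end{equation}
This is the information that conductance and Dirichlet-form comparisons supply. \citet{fan2021} state that~\eqref{eq:right-gap} suffices when \(f_t\) does not depend on \(t\). The first closing question of~\citet{kachaiev2026} concerns the validity of this refinement for general nonreversible chains, and whether his factorization of \(P\) through \(Q_\lambda\) can deliver it.

\medskip
Earlier results fall into two groups. Those that allow arbitrary time dependence assume that \(P\), or a power of it, is a strict contraction on mean-zero functions~\citep{paulin2015,rao2019,fan2021}. Those that need only a gap at the eigenvalue \(1\) concern a fixed observable. This second group includes the sharp bound of~\citet{leon2004} for finite reversible chains and the continuous-time inequality of~\citet{wu2000}. It also includes the bounds of~\citet{huang2024} and~\citet{zhu2026} under the singular value gap of~\citet{chatterjee2023}. Some restriction on time dependence is unavoidable under~\eqref{eq:right-gap}, because an observable can follow a periodic chain around its cycle. We know of no earlier result that locates the boundary between the two situations.

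\medskip
We locate it in terms of the frequencies of \(t\mapsto f_t\). Theorem~\ref{thm:main} shows that the only obstructions are the frequencies \(2\pi a/q\) with \(0<a<q\le2\pi/\arccos\lambda\). It also shows that, for observables with one frequency \(\xi\), the best constant in~\eqref{eq:hoeffding} over all chains satisfying~\eqref{eq:right-gap} is within absolute factors of \(1/\Gamma_\lambda(\xi)\), where
\begin{equation}
\label{eq:Gamma}
\Gamma_\lambda(\xi):=\max\left\{0,\ \cos\xi-\lambda,\ \sup_{k\ge2}\frac{\min\{\tn{k\xi},\,\cos(k\xi)-\lambda\}}{k^2}\right\}
\end{equation}
and \(\tn{\cdot}\) is the distance to \(2\pi\bbZ\). The familiar order \((1-\lambda)^{-1}\) survives for all observables of bandwidth at most \(\sqrt{1-\lambda}\). At every fixed nonzero frequency, however, it fails as \(\lambda\to1\). When \(\xi/2\pi\) is the golden ratio, for example, the true order is \((1-\lambda)^{-2}\).

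\medskip
The multiples \(k\xi\) appear because \(P\) preserves positivity. An approximate eigenfunction of frequency \(\xi\) produces approximate eigenfunctions of all frequencies \(k\xi\), obtained by multiplying its argument by \(k\), and the gap must be respected by each of them. Our examples are rotations by \(\xi\) with just enough noise to meet all these constraints. Section~\ref{sec:main} states the result and reduces it to two lemmas. Section~\ref{sec:lower} constructs the examples, and Section~\ref{sec:upper} proves that no chain is worse by more than a constant factor.

\section{The optimal Hoeffding constant}
\label{sec:main}

\paragraph{Notation.}
The space \(L^2(\mu)\) is complex, with inner product \(\la g,h\ra:=\mu(\overline gh)\) and norm \(\norm{\cdot}\). The norm of \(L^1(\mu)\) is \(\norm{\cdot}_1\). Frequencies lie in \(\bbT:=\bbR/2\pi\bbZ\), and \(\widehat\psi(\eta):=\sum_s\psi(s)e^{-i\eta s}\) for \(\psi\in\ell^1(\bbZ)\). The symbols \(\lesssim\), \(\asymp\) and \(O(\cdot)\) hide absolute constants. We use the convention \(1/0=\infty\).

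\paragraph{Setup.}
State spaces are standard Borel, and chains are stationary and indexed by \(\bbZ\). For \(\lambda\in[0,1)\), let \(\cP(\lambda)\) be the class of chains satisfying~\eqref{eq:right-gap}, that is,
\begin{equation}
\label{eq:poincare}
\re\la g,Pg\ra\le\lambda\norm{g}^2+(1-\lambda)\abs{\mu(g)}^2,
\qquad g\in L^2(\mu).
\end{equation}
Reversibility is not assumed. A sequence \((f_t)_{t\in\bbZ}\) has \emph{frequencies in} \(\Omega\subseteq\bbT\) if
\begin{equation}
f_t(x)=\re\sum_{j=1}^m e^{i\xi_jt}\varphi_j(x)
\end{equation}
for some \(m\), some \(\xi_j\in\Omega\) and some bounded measurable \(\varphi_j:\cX\to\bbC\). Let \(H(\lambda,\Omega)\in[0,\infty]\) be the least \(H\) such that~\eqref{eq:hoeffding} holds for all chains in \(\cP(\lambda)\) and all such sequences with \(\sup_{t\in\bbZ,x\in\cX}\abs{f_t(x)}\le1\). There is no restriction on \(m\). Finally, set
\begin{equation}
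\gamma:=1-\lambda,\qquad
\omega_\lambda:=\arccos\lambda,\qquad
N:=\lfloor2\pi/\omega_\lambda\rfloor,\qquad
\cF_\lambda:=\{2\pi a/q:\ a,q\in\bbZ,\ 0<a<q\le N\}.
\end{equation}
Then \(N\ge4\) and \(2\omega_\lambda^2/\pi^2\le\gamma\le\omega_\lambda^2/2\). The function \(\Gamma_\lambda\) is even and \(1\)-Lipschitz, and \(0\le\Gamma_\lambda\le\gamma\).

\begin{theorem}
\label{thm:main}
There are absolute constants \(c,C>0\) such that the following holds for every \(\lambda\in[0,1)\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every \(\xi\in\bbT\),
\[
\frac{c}{\Gamma_\lambda(\xi)}\le H(\lambda,\{\xi\})\le\frac{C}{\Gamma_\lambda(\xi)}.
\]
\item There is \(C_\lambda<\infty\), depending only on \(\lambda\), such that for every nonempty \(\Omega\subseteq\bbT\),
\[
\frac{c}{\dist(\Omega,\cF_\lambda)}\le H(\lambda,\Omega)\le\frac{C_\lambda}{\dist(\Omega,\cF_\lambda)}.
\]
\item If \(0\le\omega<\omega_\lambda\), then
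\[
H(\lambda,[-\omega,\omega])\le\frac{C}{\cos\omega-\lambda}.
\]
If in addition \(\cos\omega-\lambda\ge\gamma^2/2\), then \(H(\lambda,[-\omega,\omega])\ge c/(\cos\omega-\lambda)\).
\end{enumerate}
\end{theorem}

\begin{remark}
\label{rem:aperiodic}
The value of \(H(\lambda,\Omega)\) is unchanged if we admit only chains with \(\norm{P-\Pi}<1\). Indeed, for \(0<\beta<1\) the kernel \((1-\beta)P+\beta\Pi\) has this property and stays in \(\cP(\lambda)\), and its finite-dimensional laws converge to those of \(P\) in total variation as \(\beta\to0\). Assuming aperiodicity, or even uniform ergodicity without a rate, therefore does not help.
\end{remark}

\begin{remark}
The lower bounds are proved for the variance of \(S_n\), so they also apply to tail inequalities: a bound \(\bbP\{\abs{S_n}\ge\varepsilon\}\le2\exp(-\varepsilon^2/(2Hn))\) integrates to \(\Var S_n\le4Hn\). Since scalars are \(1\times1\) matrices, they limit in the same way any right-gap version of the matrix inequality in~\citet[Theorem~6]{kachaiev2026}.
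\end{remark}

The theorem follows from two lemmas, proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. For the second, let \(\xi\in\bbT\) and \(0<\Delta\le1\). An \emph{\(A\)-bump at \((\xi,\Delta)\)} is a smooth function \(p\) on \(\bbT\) that vanishes when \(\tn{\eta-\xi}>\Delta\) and satisfies \(\abs{p^{(l)}}\le A\Delta^{-l}\) for \(0\le l\le3\).

\begin{lemma}[Noisy rotations]
\label{lem:lower}
For all \(\lambda\in[0,1)\) and \(\xi\in\bbT\), we have \(H(\lambda,\{\xi\})\ge1/(4000\,\Gamma_\lambda(\xi))\). The bound is witnessed by a random walk on a finite cyclic group.
\end{lemma}

\begin{lemma}[Frequency-localized bound]
\label{lem:upper}
There is an absolute constant \(C_1\ge1\) with the following property. Put
\begin{equation}
\label{eq:B}
B(\xi,\Delta):=\max\big\{\Gamma_\lambda(\xi)-C_1\Delta,\ \cos\xi-\lambda-C_1\Delta(\tn{\xi}+\Delta)\big\}.
\end{equation}
Let \((p_j)\) be a finite family of \(A\)-bumps at \((\xi_j,\Delta_j)\), with \(B(\xi_j,\Delta_j)>0\) and \(\sum_jp_j=1\) on \(\Omega\cup(-\Omega)\). Then
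\[
H(\lambda,\Omega)^{1/2}\lesssim A\sum_j\min\{B(\xi_j,\Delta_j),\Delta_j\}^{-1/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check, directly from~\eqref{eq:Gamma}, that
\begin{equation}
\label{eq:zeros}
\Gamma_\lambda(\xi)=0\iff\xi\in\cF_\lambda .
\end{equation}
Clearly \(\Gamma_\lambda(0)=\gamma>0\). If \(\xi/2\pi\) is irrational, then \(0<\tn{k\xi}<\omega_\lambda\) for some \(k\ge2\), so \(\Gamma_\lambda(\xi)>0\). If \(\xi\) has order \(q\ge2\) in \(\bbT\), the multiples \(k\xi=0\) contribute nothing to~\eqref{eq:Gamma}, and the least positive value of \(\tn{k\xi}\) is \(2\pi/q\). Hence \(\Gamma_\lambda(\xi)>0\) exactly when \(\cos(2\pi/q)>\lambda\), that is, when \(q>N\).

\medskip\noindent
\emph{Part (i).} The lower bound is Lemma~\ref{lem:lower}. For the upper bound, assume \(\Gamma_\lambda(\xi)>0\) and take \(\Delta:=\Gamma_\lambda(\xi)/(2C_1)\). Fix once and for all a smooth \(\chi:\bbR\to[0,1]\) that equals \(1\) on \([-1,1]\) and vanishes outside \((-2,2)\). The functions
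\[
p_1(\eta):=\chi(2\tn{\eta-\xi}/\Delta),
\qquad
p_2(\eta):=(1-p_1(\eta))\,\chi(2\tn{\eta+\xi}/\Delta)
\]
are \(O(1)\)-bumps at \((\pm\xi,\Delta)\), and their sum is \(1\) at \(\pm\xi\). Since \(B(\pm\xi,\Delta)\ge\Gamma_\lambda(\xi)/2\), Lemma~\ref{lem:upper} gives the claim.

\medskip\noindent
\emph{Whitney partitions.} Let \(d(\eta)\) be the distance from a point of an open arc to the endpoints of that arc, and let \(0<\beta\le1/4\). The arc has a locally finite partition of unity by \(A\)-bumps at \((\xi_j,\beta d(\xi_j))\), with at most \(A\) centers in each dyadic range of \(d\). Here \(A\) depends only on \(\beta\). To construct it on \((-1,1)\), take \(x\mapsto p(M\operatorname{artanh}x-j)\) for \(j\in\bbZ\). The function \(p\) is smooth, supported in \([-1,1]\), with integer translates summing to \(1\), and \(M\) is a large multiple of \(1/\beta\). Other arcs follow by scaling. A bump whose support meets \(\{d\ge d_0\}\) has \(d(\xi_j)\ge d_0/2\). Summing a geometric series over these finitely many bumps gives
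\begin{equation}
\label{eq:whitney}
\sum_jd(\xi_j)^{-1/2}\lesssim Ad_0^{-1/2}.
\end{equation}

\medskip\noindent
\emph{Part (ii).} By~\eqref{eq:zeros} and the Lipschitz property, \(\Gamma_\lambda(\xi)\le\dist(\xi,\cF_\lambda)\). So the lower bound follows from~(i). Near a point \(\xi_0\in\cF_\lambda\) of order \(q\), the term \(k=q\) in~\eqref{eq:Gamma} equals \(\tn{\xi-\xi_0}/q\). Away from \(\cF_\lambda\), the function \(\Gamma_\lambda\) is continuous and positive. Therefore \(\Gamma_\lambda\ge c_\lambda\dist(\cdot,\cF_\lambda)\) for some \(c_\lambda\in(0,1/2]\). Take Whitney partitions of the finitely many arcs of \(\bbT\setminus\cF_\lambda\), with \(\beta:=c_\lambda/(2C_1)\). Then \(B(\xi_j,\Delta_j)\ge\Delta_j=\beta d(\xi_j)\). The set \(\cF_\lambda\) is symmetric, so Lemma~\ref{lem:upper} and~\eqref{eq:whitney} apply with \(d_0=\dist(\Omega,\cF_\lambda)\) whenever this is positive.

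\medskip\noindent
\emph{Part (iii).} On the arc \((-\omega_\lambda,\omega_\lambda)\) we have \(d(\xi)=\omega_\lambda-\abs{\xi}\) and
\[
\cos\xi-\lambda=2\sin\frac{\omega_\lambda+\abs{\xi}}2\,\sin\frac{d(\xi)}2\asymp\omega_\lambda d(\xi).
\]
If \(\Delta=\beta d(\xi)\), then \(\Delta(\abs{\xi}+\Delta)\le\beta\omega_\lambda d(\xi)\). A small absolute \(\beta\) thus ensures \(\min\{B(\xi_j,\Delta_j),\Delta_j\}\gtrsim\omega_\lambda d(\xi_j)\). Lemma~\ref{lem:upper} and~\eqref{eq:whitney}, with \(d_0=d(\omega)\), give the upper bound.

For the lower bound, consider the \(k\)-th term of \(\Gamma_\lambda(\omega)\). If \(k\omega\le\pi\), it is at most \(\cos\omega-\lambda\). Otherwise \(k>\pi/\omega_\lambda\), and it is at most \(\gamma\omega_\lambda^2/\pi^2\le\gamma^2/2\). Under the additional assumption we get \(\Gamma_\lambda(\omega)=\cos\omega-\lambda\), and~(i) applies.
\end{proof}

\begin{corollary}
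\label{cor:examples}
Let \(\lambda\in[0,1)\).
\begin{enumerate}[label=\textup{(\alph*)}]
\item A Hoeffding inequality holds uniformly over \(\cP(\lambda)\) and all \(p\)-periodic sequences \(f_t:\cX\to[-1,1]\) if and only if every prime factor of \(p\) exceeds \(N\).
\item For \(0\le\omega\le\pi\), \(H(\lambda,[-\omega,\omega])\) is finite if and only if \(\omega<2\pi/N\).
\item For every fixed \(\xi\in\bbT\setminus\{0\}\), \((1-\lambda)H(\lambda,\{\xi\})\to\infty\) as \(\lambda\to1\).
\item If \(\tn{k\xi}\ge b/k\) for some \(b\in(0,1]\) and all \(k\ge1\), then \(b^2\gamma^{-2}\lesssim H(\lambda,\{\xi\})\lesssim b^{-1}\gamma^{-2}\).
\end{enumerate}
\end{corollary}

\begin{proof}
Parts (a) and (b) are Theorem~\ref{thm:main}(ii) with \(\Omega=(2\pi/p)\bbZ\) and \(\Omega=[-\omega,\omega]\). In (c), a point of finite order eventually belongs to \(\cF_\lambda\). For any other \(\xi\), let \(k_0\ge1\) be least with \(\tn{k_0\xi}<\omega_\lambda\). Then \(\Gamma_\lambda(\xi)\le\gamma/k_0^2\), and \(k_0\to\infty\) as \(\lambda\to1\).

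In (d) we have \(k_0\ge b/\omega_\lambda\), so \(\Gamma_\lambda(\xi)\lesssim\gamma^2/b^2\). Conversely, Dirichlet's approximation theorem, applied to \(2\xi\), gives \(2\le k\lesssim1/\omega_\lambda\) with \(\tn{k\xi}\le\omega_\lambda/2\). For this \(k\), we have \(\cos(k\xi)-\lambda\gtrsim\gamma\) and \(\tn{k\xi}\gtrsim b\omega_\lambda\gtrsim b\gamma\). Hence \(\Gamma_\lambda(\xi)\gtrsim b\gamma^2\).
\end{proof}

\subsection{The zero frequency and the role of positivity}

For \(\Omega=\{0\}\) the constant can be identified exactly. The statement is that of~\citet[Theorem~2.2 of the arXiv version]{fan2021}, and we claim no novelty for it. We include a proof because of the question in~\citet{kachaiev2026}. It uses the numerical radius \(\nu(T):=\sup_{\norm{g}=1}\abs{\la g,Tg\ra}\) on a complex Hilbert space, and Berger's power inequality \(\nu(T^n)\le\nu(T)^n\)~\citep{pearcy1966}, which \citet{huang2024} also cite. The passage to \(\abs{g}\) is standard for nonnegative matrices~\citep{goldberg1975}.

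\begin{proposition}
\label{prop:zero}
For every \(\lambda\in[0,1)\), \(H(\lambda,\{0\})=(1+\lambda)/(1-\lambda)\).
\end{proposition}

\begin{proof}
Let \(M\) be multiplication by \(e^{\theta f}\), and set \(u:=e^{\theta f/2}\), \(T:=M^{1/2}PM^{1/2}\) and \(R:=\norm{M^{1/2}Q_\lambda M^{1/2}}\). Positivity of \(P\) and~\eqref{eq:right-gap} give
\[
\abs{\la g,Tg\ra}\le\la\abs{g},T\abs{g}\ra\le R\norm{g}^2 .
\]
Also \(\norm{u}^2=\la\mathbf1,Q_\lambda^{1/2}MQ_\lambda^{1/2}\mathbf1\ra\le R\). By the power inequality,
\[
\bbE e^{\theta\sum_{t=1}^nf(X_t)}=\la u,T^{n-1}u\ra\le R^n.
\]
For \(\abs{f}\le1\), \citet[Lemma~3]{kachaiev2026} states that \(\log R\le\theta\mu(f)+\frac{1+\lambda}{1-\lambda}\frac{\theta^2}2\). This proves the upper bound. The symmetric chain on \(\{-1,1\}\) with second eigenvalue \(\lambda\), and \(f(x)=x\), has \(n^{-1}\Var S_n\to(1+\lambda)/(1-\lambda)\).
\end{proof}

\begin{remark}
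The factorization argument of~\citet{kachaiev2026} treats \(P\) as a Hilbert-space contraction that fixes the constants. Under~\eqref{eq:right-gap} this is not enough, even at frequency zero. Take two points with masses \(p<1/2\) and \(1-p\), and let \(f\) be the centered indicator of the first. Replace \(P\) by the self-adjoint contraction \(2\Pi-I\), which fixes the constants and satisfies~\eqref{eq:right-gap} with \(\lambda=0\). Then \(T\) is self-adjoint, with determinant \(-e^{(1-2p)\theta}\) and one eigenvalue \(1+O(\theta^2)\). The other eigenvalue has modulus \(1+(1-2p)\theta+O(\theta^2)\). Since \(Tu=2\norm{u}^2u-Mu\), the vector \(u\) is not an eigenvector when \(\theta\ne0\). For any given \(H\) and small \(\theta>0\), it follows that \(\la u,T^{n-1}u\ra>\exp(Hn\theta^2/2)\) for all large odd \(n\).
\end{remark}

\subsection{Comparison with existing results}

A \(p\)-periodic observable is a fixed observable of the chain \((X_t,\,t\bmod p)\), to which one can apply the inequalities of~\citet{huang2024} and~\citet{zhu2026}. The singular value gap of that chain involves the resolvent of \(P\) at every \(p\)-th root of unity, whether or not the observable contains the corresponding frequency. For \(\xi=2\pi/p\) with \(p>N\) even, this includes the resolvent at \(-1\), which~\eqref{eq:right-gap} does not control. Theorem~\ref{thm:main} nevertheless gives a finite constant. It also covers irrational frequencies and whole bands, for which there is no finite lift.

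\medskip
Multiplying the argument of an eigenfunction by \(k\) is the classical way to show that the peripheral spectrum of an irreducible nonnegative matrix is cyclic~\citep{wielandt1950}. Lemma~\ref{lem:harmonics} below is a quantitative version of that argument. Farey fractions also mark the points where the eigenvalue region of \(N\times N\) stochastic matrices meets the unit circle~\citep{karpelevic1951}. In our setting the number of states is unrestricted, and \(2\pi/\arccos\lambda\) takes its place. Walks with drift on finite abelian groups serve as examples for the singular value gap in~\citet{chatterjee2023}. The entropy method that opens Section~\ref{sec:upper} is standard; see~\citet{marton1996} and~\citet{bobkov1999}, and~\citet{guillin2009} for occupation measures of Markov processes. The additions here are the filtered approximate eigenfunction of Lemma~\ref{lem:eigenfunction}, the formula~\eqref{eq:Gamma}, and the walks that match it.

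\section{Lower bounds from noisy rotations}
\label{sec:lower}

\paragraph{Setup.}
For \(q\ge2\), let \(\bbT_q\) be the subgroup of \(\bbT\) of order \(q\). Consider a random walk on \(\bbT_q\) with uniform invariant law and i.i.d.\ steps distributed as \(W\). The characters \(e^{ikx}\) form an orthonormal basis of eigenfunctions, with eigenvalues \(\zeta_k:=\bbE e^{ikW}\). The walk therefore belongs to \(\cP(\lambda)\) if and only if
\begin{equation}
\label{eq:walk-gap}
\re\zeta_k\le\lambda,\qquad1\le k\le q/2 .
\end{equation}
The observables \(\cos(x-\xi t)\) and \(\sin(x-\xi t)\) are centered and have frequency \(\xi\). Put \(\zeta:=e^{-i\xi}\zeta_1\). If \(\abs{\zeta}<1\), then
\[
\frac1n\,\bbE\Big|\sum_{t=1}^ne^{i(X_t-\xi t)}\Big|^2
=1+2\re\sum_{j=1}^{n-1}\Big(1-\frac jn\Big)\zeta^j
\longrightarrow\frac{1-\abs{\zeta}^2}{\abs{1-\zeta}^2}.
\]
Since~\eqref{eq:hoeffding} implies \(\Var S_n\le Hn\), any such walk satisfying~\eqref{eq:walk-gap} shows that
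\begin{equation}
\label{eq:poisson-kernel}
H(\lambda,\{\xi\})\ge\frac{1-\abs{\zeta}^2}{2\abs{1-\zeta}^2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Write \(\Gamma:=\Gamma_\lambda(\xi)\). If \(\Gamma=0\), then by~\eqref{eq:zeros} the point \(\xi\) has order \(q\) with \(2\le q\le N\). The deterministic walk \(W=\xi\) on \(\bbT_q\) satisfies~\eqref{eq:walk-gap}. For \(f_t(x)=\cos(x-\xi t)\) it gives \(\bbP\{S_n=n\}=1/q\) for all \(n\), so \(H(\lambda,\{\xi\})=\infty\).

Now let \(\Gamma>0\), and let \(q\ge2\) be the least integer with \(\tn{q\xi}\le q^2\Gamma\). Then
\begin{equation}
\label{eq:choice-q}
\dist(\xi,\bbT_q)\le q\Gamma,
\qquad
\cos(k\xi)\le\lambda+k^2\Gamma\quad\text{for }1\le k<q .
\end{equation}
For \(k=1\) the second inequality is part of~\eqref{eq:Gamma}. For \(2\le k<q\), minimality of \(q\) gives \(\tn{k\xi}>k^2\Gamma\), while \(\min\{\tn{k\xi},\cos(k\xi)-\lambda\}\le k^2\Gamma\).

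\medskip\noindent
\emph{The case \(\lambda\ge1/2\).} Regard \(\xi\) as a real number. Let \(U\) be its random rounding to the adjacent points of \((2\pi/q)\bbZ\), with \(\bbE U=\xi\). By~\eqref{eq:choice-q}, \(\Var U\le(2\pi/q)\,q\Gamma=2\pi\Gamma\). Taylor's formula then gives
\begin{equation}
\label{eq:rounding}
\abs{\bbE e^{ikU}-e^{ik\xi}}\le\pi k^2\Gamma .
\end{equation}
Let \(K_+\) and \(K_-\) be Poisson variables of mean \(q^2\Gamma\), independent of each other and of \(U\), and take
\begin{equation}
W:=U+\frac{2\pi}q(K_+-K_-).
\end{equation}
Then \(\zeta_k=e^{-\tau_k}\bbE e^{ikU}\), where \(\tau_k:=2q^2\Gamma(1-\cos(2\pi k/q))\). For \(1\le k\le q/2\) we have \(16k^2\Gamma\le\tau_k\le4\pi^2k^2\Gamma\). By~\eqref{eq:choice-q}, \eqref{eq:rounding} and \(\lambda\ge1/2\),
\[
\re\zeta_k\le e^{-\tau_k}\big(\lambda+(1+\pi)k^2\Gamma\big)\le\lambda e^{-16k^2\Gamma}(1+9k^2\Gamma)\le\lambda .
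\]
So the walk is in \(\cP(\lambda)\). Since \(\Gamma\le1/2\), we have \(1-\abs{\zeta}^2\ge1-e^{-32\Gamma}\ge\Gamma\). Moreover \(\abs{1-\zeta}\le\tau_1+\pi\Gamma\le43\Gamma\). Now~\eqref{eq:poisson-kernel} gives \(H(\lambda,\{\xi\})\ge1/(3698\,\Gamma)\).

\medskip\noindent
\emph{The case \(\lambda<1/2\).} If \(\Gamma>1/250\), take \(W\) uniform. Then \(\zeta=0\), and~\eqref{eq:poisson-kernel} suffices. Assume that \(\Gamma\le1/250\). By the pigeonhole principle, some \(1\le k\le7\) has \(\tn{k\xi}\le\pi/4\). For this \(k\), \(\cos(k\xi)-\lambda>1/5>k^2\Gamma\), so~\eqref{eq:choice-q} forces \(q\le7\).

Let \(\xi_0\in\bbT_q\) be nearest to \(\xi\). For \(1\le k\le q/2\), \eqref{eq:choice-q} gives \(\cos(k\xi_0)\le\lambda+9\Gamma+21\Gamma\). Because \(q\le7\), the number \(\cos(k\xi_0)\) is either nonpositive or at least \(\cos(2\pi/5)>3/10\). Let \(W\) be uniform with probability \(100\Gamma\), and equal to \(\xi_0\) otherwise. In both cases \(\re\zeta_k=(1-100\Gamma)\cos(k\xi_0)\le\lambda\). Finally, \(1-\abs{\zeta}^2\ge100\Gamma\) and \(\abs{1-\zeta}\le107\Gamma\), and~\eqref{eq:poisson-kernel} completes the proof.
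\end{proof}

\paragraph{Discussion.}
The two entries of the minimum in~\eqref{eq:Gamma} are the prices of two ways to handle a multiple \(k\xi\) that lies too close to \(0\). One can damp the \(k\)-th character, which takes noise of variance about \((\cos(k\xi)-\lambda)/k^2\). Or one can confine the walk to \(\bbT_k\), where that character is constant, at the cost of a rounding variance of about \(\tn{k\xi}/k^2\).

\section{The matching upper bound}
\label{sec:upper}

\paragraph{Setup.}
Fix a chain in \(\cP(\lambda)\), a sequence \((f_t)\) bounded by \(1\) with frequencies in \(\Omega\), and \(n\) and \(\theta\). By Remark~\ref{rem:aperiodic} we may assume \(\norm{P-\Pi}<1\). Let
\[
L:=e^{\theta S_n}/\bbE e^{\theta S_n},
\qquad
D:=\bbE[L\log L].
\]
For \(t\in\bbZ\), define \(\rho_t\) and \(J_t\) by
\[
\rho_t(X_t):=\bbE[L\mid X_t],
\qquad
J_t(X_t,X_{t+1}):=\bbE[L\mid X_t,X_{t+1}].
\]
These functions are bounded above and away from zero, uniformly in \(t\). Let \((X,Y)\) have the law of \((X_0,X_1)\), and write \(J_t\) for \(J_t(X,Y)\). Then
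\begin{equation}
\label{eq:marginals}
\bbE[J_t\mid X]=\rho_t(X),
\qquad
\bbE[J_t\mid Y]=\rho_{t+1}(Y).
\end{equation}
We have \(\rho_t=(P^\ast)^{t-n}\rho_n\) for \(t\ge n\) and \(\rho_t=P^{1-t}\rho_1\) for \(t\le1\), so \(\sum_t\norm{\rho_t-1}^2<\infty\). Pinsker's inequality gives \(\norm{\rho_t-1}_1\le\sqrt{2D}\) for every \(t\).

For \(0<\Delta\le1\), let \(w\) be the probability vector on \(\bbZ\) proportional to \((1+\Delta\abs{s})^{-3}\). Thus \(w(s)\asymp\Delta(1+\Delta\abs{s})^{-3}\). A \emph{\((\xi,\Delta)\)-filter} is a sequence \(\psi\) with \(\abs{\psi}\le w\) such that \(\widehat\psi(\eta)=0\) when \(\tn{\eta-\xi}>\Delta\). To a filter we attach the functions
\begin{equation}
y_t:=\sum_s\psi(s)(\rho_{t-s}-1),\qquad t\in\bbZ .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Lemmas~\ref{lem:eigenfunction} and~\ref{lem:harmonics} below show that every \((\xi,\Delta)\)-filter with \(B(\xi,\Delta)>0\) satisfies
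\begin{equation}
\label{eq:key}
\sum_{t\in\bbZ}\norm{y_t}_1^2\le\frac{2C_1D}{B(\xi,\Delta)}.
\end{equation}
Three integrations by parts show that \(p_j=A'\widehat\psi_j\), where \(A'\asymp A\) and \(\psi_j\) is a \((\xi_j,\Delta_j)\)-filter. Since \(\sum_jp_j=1\) on \(\Omega\cup(-\Omega)\), we have \(f_t=A'\sum_j\sum_s\psi_j(s)f_{t+s}\). Therefore
\[
\bbE[LS_n]=\sum_{t=1}^n\mu\big(f_t(\rho_t-1)\big)
=A'\sum_j\sum_s\psi_j(s)\sum_{t=1+s}^{n+s}\mu\big(f_t(\rho_{t-s}-1)\big).
\]
Replace the innermost range by \(1\le t\le n\). This adds or removes at most \(2\min\{\abs{s},n\}\le2\sqrt{\abs{s}n}\) terms, each of size at most \(\sqrt{2D}\). As \(\sum_s\abs{\psi_j(s)}\sqrt{\abs{s}}\lesssim\Delta_j^{-1/2}\), the error for the \(j\)-th filter is \(O(\sqrt{nD/\Delta_j})\). What remains for that filter is \(\sum_{t=1}^n\mu(f_ty_t)\), which is \(O(\sqrt{nD/B(\xi_j,\Delta_j)})\) by~\eqref{eq:key} and Cauchy--Schwarz.

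It follows that \(\abs{\bbE[LS_n]}\le\sqrt{2HnD}\), where \(H^{1/2}\) is an absolute multiple of the right-hand side in Lemma~\ref{lem:upper}. Consequently,
\[
\log\bbE e^{\theta S_n}=\theta\,\bbE[LS_n]-D\le\abs{\theta}\sqrt{2HnD}-D\le Hn\theta^2/2 .\qedhere
\]
\end{proof}

We establish~\eqref{eq:key} in three steps. The first distributes the entropy \(D\) among the transitions.

\begin{lemma}[Entropy of the transitions]
\label{lem:entropy}
Let
\[
D_t:=\bbE\big(\sqrt{J_t}-\sqrt{\rho_t(X)}\big)^2+\bbE\big(\sqrt{J_t}-\sqrt{\rho_{t+1}(Y)}\big)^2 .
\]
Then \(\sum_{t\in\bbZ}D_t\le2D\).
\end{lemma}

\begin{proof}
Let \(L':=\prod_{\abs{t}\le m}J_t(X_t,X_{t+1})/\rho_t(X_t)\). The Markov property and~\eqref{eq:marginals} give \(\bbE L'=1\). By Jensen's inequality,
\[
\sum_{\abs{t}\le m}\bbE\Big[J_t\log\frac{J_t}{\rho_t(X)}\Big]=\bbE[L\log L']\le D .
\]
Use \(a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2\) and let \(m\to\infty\). This bounds the sum of the first terms by \(D\). The same argument for the time-reversed chain bounds the sum of the second terms.
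\end{proof}

The functions \(y_t\) are naturally measured in \(L^1\), whereas the gap is a statement about \(L^2\). The second step passes between the two by dividing \(y_t\) by the square root of a slowly varying envelope.

\begin{lemma}[Approximate eigenfunction]
\label{lem:eigenfunction}
Let \(\psi\) be a \((\xi,\Delta)\)-filter for which the \(y_t\) are not all zero. There are a number \(\delta>0\) with \(\delta\sum_t\norm{y_t}_1^2\le2D\), bounded functions \(g,g':\cX\to\bbC\), and a bounded random variable \(G=G(X,Y)\) such that:
\begin{enumerate}[label=\textup{(A\arabic*)}]
\item \(\norm{g}=1\) and \(\abs{\mu(g)}^2\le1/2\);
\item \(\norm{g'-e^{i\xi}g}\lesssim\Delta\);
\item \(\bbE\abs{G-g(X)}^2+\bbE\abs{G-g'(Y)}^2\lesssim\delta\);
\item for all measurable \(\alpha,\alpha':\cX\to\bbC\) with \(\abs{\alpha}\le1+\abs{g}\) and \(\abs{\alpha'}\le1+\abs{g'}\),
\[
\big|\bbE[\alpha(X)(G-g(X))]\big|+\big|\bbE[\alpha'(Y)(G-g'(Y))]\big|\lesssim\delta .
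\]
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{equation}
v_t:=\Big(1+\sum_sw(s)\rho_{t-s}\Big)^{1/2},
\qquad
z_t:=y_t/v_t,
\qquad
Z:=\sum_t\norm{z_t}^2 .
\end{equation}
Since \(v_t\ge1\) and \(\sum_t\norm{\rho_t-1}^2<\infty\), we have \(0<Z<\infty\). Also \(D>0\), since otherwise \(L=1\) and every \(y_t\) vanishes. Put \(\delta:=D/Z\).

From \(\abs{\psi}\le w\) we get \(\abs{z_t}\le v_t\), and clearly \(\norm{v_t}^2=2\). Hence \(\norm{z_t}^2\le2\) and \(\norm{y_t}_1^2\le2\norm{z_t}^2\), which gives the stated bound on \(\delta\). Since \(\mu(y_t)=0\), the function \(z_t\) is orthogonal to \(v_t\). Together with \(\mu(v_t)\ge1\), this yields
\begin{equation}
\label{eq:mean-z}
\abs{\mu(z_t)}^2\le\Big(1-\frac{\mu(v_t)^2}{\norm{v_t}^2}\Big)\norm{z_t}^2\le\tfrac12\norm{z_t}^2 .
\end{equation}

\medskip\noindent
\emph{Variation in time.} Define a sequence \(\kappa\) by \(\widehat\kappa(\eta)=(e^{i\eta}-e^{i\xi})\chi(\tn{\eta-\xi}/\Delta)\). Integration by parts gives \(\abs{\kappa(s)}\lesssim\Delta^2(1+\Delta\abs{s})^{-3}\). The support condition on \(\widehat\psi\) implies \(\psi(\cdot+1)-e^{i\xi}\psi=\kappa*\psi\). So \(y_{t+1}-e^{i\xi}y_t=\sum_s\kappa(s)y_{t-s}\), and
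\[
z_{t+1}-e^{i\xi}z_t=\sum_s\kappa(s)\frac{v_{t-s}}{v_t}\,z_{t-s}+\Big(1-\frac{v_{t+1}}{v_t}\Big)z_{t+1}.
\]
Because \(w(s')\le(1+\Delta\abs{s})^3w(s'+s)\), we have \(v_{t-s}\le(1+\Delta\abs{s})^{3/2}v_t\) for all \(s\) and \(t\). In particular \(\abs{1-v_{t+1}/v_t}\lesssim\Delta\). Moreover \(\sum_s\abs{\kappa(s)}(1+\Delta\abs{s})^{3/2}\lesssim\Delta\). Young's convolution inequality now gives an absolute constant \(C_0\) with
\begin{equation}
\label{eq:time-variation}
\sum_t\norm{z_{t+1}-e^{i\xi}z_t}^2\le C_0\Delta^2Z .
\end{equation}

\medskip\noindent
\emph{Variation along a transition.} For a bounded nonnegative sequence \(r=(r_s)\), write
\[
y:=\sum_s\psi(s)(r_s-1),\qquad
v:=\Big(1+\sum_sw(s)r_s\Big)^{1/2},\qquad
z:=y/v .
\]
Define \(\wt y,\wt v,\wt z\) likewise from a second sequence \(\wt r\), and let \(h^2:=\sum_sw(s)(\sqrt{\wt r_s}-\sqrt{r_s})^2\). The triangle and Cauchy--Schwarz inequalities give \(\abs{\wt v-v}\le h\) and \(\abs{\wt y-y}\le h(v+\wt v)\). If \(v\ge\wt v\), the identity \(v(\wt z-z)=\wt y-y-\wt z(\wt v-v)\) and the bound \(\abs{\wt z}\le\wt v\) show that
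\begin{equation}
\label{eq:first-order}
\abs{\wt z-z}\le3h .
\end{equation}
By symmetry this also holds if \(v<\wt v\). Direct expansion gives
\begin{equation}
\label{eq:second-order}
v(\wt z-z)=(\wt y-y)-\frac z{2v}(\wt v^2-v^2)+R,
\qquad
R:=\frac z{2v}(\wt v-v)^2-(\wt v-v)(\wt z-z),
\end{equation}
and \(\abs{R}\le4h^2\).

Apply this with \(\wt r_s=J_{t-s}\), and call the resulting variable \(\wt z_t\). For \(r\), take first \(r_s=\rho_{t-s}(X)\), which gives \(z=z_t(X)\), and then \(r_s=\rho_{t+1-s}(Y)\), which gives \(z=z_{t+1}(Y)\). The two values of \(\bbE h^2\) add up to \(\overline D_t:=\sum_sw(s)D_{t-s}\), and \(\sum_t\overline D_t\le2D\) by Lemma~\ref{lem:entropy}. From~\eqref{eq:first-order},
\begin{equation}
\label{eq:energy}
\bbE\abs{\wt z_t-z_t(X)}^2+\bbE\abs{\wt z_t-z_{t+1}(Y)}^2\le9\overline D_t .
\end{equation}
The differences \(\wt y-y\) and \(\wt v^2-v^2\) are linear in \(\wt r-r\). By~\eqref{eq:marginals}, their conditional means vanish, given \(X\) for the first choice of \(r\) and given \(Y\) for the second. So~\eqref{eq:second-order} shows that, whenever \(\abs{\alpha}\le v_t\) and \(\abs{\alpha'}\le v_{t+1}\),
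\begin{equation}
\label{eq:drift}
\big|\bbE[\alpha(X)(\wt z_t-z_t(X))]\big|+\big|\bbE[\alpha'(Y)(\wt z_t-z_{t+1}(Y))]\big|\le4\overline D_t .
\end{equation}

\medskip\noindent
\emph{Choice of a time.} By~\eqref{eq:time-variation} and the definition of \(\delta\),
\[
\sum_t\Big(\frac{\overline D_t}{2\delta}+\frac{\norm{z_{t+1}-e^{i\xi}z_t}^2}{C_0\Delta^2}\Big)\le2\sum_t\norm{z_t}^2 .
\]
There is thus a \(t\) with \(\sigma:=\norm{z_t}>0\) for which the summand on the left is at most \(2\sigma^2\). Put \(g:=z_t/\sigma\), \(g':=z_{t+1}/\sigma\) and \(G:=\wt z_t/\sigma\). Then (A1) is~\eqref{eq:mean-z}, (A2) holds by the choice of \(t\), and (A3) follows from~\eqref{eq:energy}. Finally, \(\sigma(1+\abs{g})\le\sqrt2+\abs{z_t}\le3v_t\), and similarly \(\sigma(1+\abs{g'})\le3v_{t+1}\). Applying~\eqref{eq:drift} to \(\sigma\alpha/3\) and \(\sigma\alpha'/3\) proves (A4).
\end{proof}

Condition (A4) controls first-order terms to accuracy \(\delta\), where (A3) alone would give \(\sqrt\delta\). The last step needs this accuracy to reach the order of the examples. It is the only step that uses the gap.

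\begin{lemma}[Harmonics]
\label{lem:harmonics}
For a sufficiently large absolute constant \(C_1\) in~\eqref{eq:B}, the number \(\delta\) of Lemma~\ref{lem:eigenfunction} satisfies \(B(\xi,\Delta)\le C_1\delta\).
\end{lemma}

\begin{proof}
By (A3), \(\bbE\abs{g(X)-g'(Y)}^2\lesssim\delta\). Write
\begin{align*}
\la g,Pg'\ra-1
={}&\bbE\big[\overline{g(X)}\,(G-g(X))\big]+\bbE\big[\overline{g'(Y)}\,(g'(Y)-G)\big]\\
&+\bbE\big[\overline{(g(X)-g'(Y))}\,(g'(Y)-G)\big].
\end{align*}
By (A3) and (A4), each term is \(O(\delta)\). Expanding \(\bbE\abs{g(X)-g'(Y)}^2\) then gives
\begin{equation}
\label{eq:first-harmonic}
\la g,Pg'\ra=1+O(\delta),
\qquad
\norm{g'}^2=1+O(\delta).
\end{equation}

Fix \(k\ge1\), and let \(\Phi(re^{i\phi}):=re^{ik\phi}\). This map is \(k\)-Lipschitz, preserves the modulus, and satisfies \(\Phi(e^{i\xi}z)=e^{ik\xi}\Phi(z)\). Set
\[
g_k:=\Phi(g),\qquad g_k':=\Phi(g'),\qquad m:=\mu(g_k),\qquad\eta:=\tn{k\xi},\qquad
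E_k:=k^2\delta+\eta k\Delta+k^2\Delta^2 .
\]
Then \(\norm{g_k}=1\), and
\begin{equation}
\label{eq:lipschitz}
\bbE\abs{g_k(X)-g_k'(Y)}^2\lesssim k^2\delta,
\qquad
\norm{g_k'-e^{ik\xi}g_k}\lesssim k\Delta .
\end{equation}

\medskip\noindent
\emph{Applying the gap.} Write \(\overline{g(X)}g'(Y)=\Lambda e^{i\Theta}\) with \(\Lambda\ge0\). Since \(\bbE(\abs{g(X)}-\abs{g'(Y)})^2\lesssim\delta\), equation~\eqref{eq:first-harmonic} gives \(\bbE\Lambda=1+O(\delta)\), and hence \(\bbE[\Lambda(e^{i\Theta}-1)]=O(\delta)\). Now use the elementary inequality
\[
\abs{e^{ik\Theta}-1-k(e^{i\Theta}-1)}\le\binom k2\abs{e^{i\Theta}-1}^2=k(k-1)(1-\cos\Theta).
\]
It yields \(\la g_k,Pg_k'\ra=\bbE[\Lambda e^{ik\Theta}]=1+O(k^2\delta)\).

Let \(r:=P^\ast g_k-g_k'\). The last estimate and~\eqref{eq:first-harmonic} give \(\la r,g_k'\ra=O(k^2\delta)\). Also \(r(Y)=\bbE[g_k(X)-g_k'(Y)\mid Y]\), so \(\norm{r}\lesssim k\sqrt\delta\). By~\eqref{eq:lipschitz},
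\[
\abs{\la g_k,Pg_k\ra-\la g_k',g_k\ra}=\abs{\la r,g_k\ra}\lesssim k^2\delta+k^2\sqrt\delta\,\Delta\lesssim E_k .
\]
On the other hand, \(\norm{g_k'-g_k}\le2\sin(\eta/2)+O(k\Delta)\), so
\[
\re\la g_k',g_k\ra=\tfrac12\big(1+\norm{g'}^2-\norm{g_k'-g_k}^2\big)\ge\cos\eta-O(E_k).
\]
Inserting these two bounds into~\eqref{eq:poincare}, we obtain
\begin{equation}
\label{eq:gap-applied}
\cos\eta-\lambda\le\gamma\abs{m}^2+O(E_k).
\end{equation}

\medskip\noindent
\emph{The case \(\abs{m}^2\le1/2\).} We claim that
\begin{equation}
\label{eq:alternative-one}
\cos\eta-\lambda\lesssim E_k .
\end{equation}
If \(\eta^2\le\gamma/2\), then \(\cos\eta-\lambda\ge3\gamma/4\). The term \(\gamma\abs{m}^2\) is then at most two thirds of the left-hand side of~\eqref{eq:gap-applied} and can be absorbed. Suppose instead that \(\eta^2>\gamma/2\). By~\eqref{eq:lipschitz}, \(\mu(g_k')\) is within \(O(k\sqrt\delta)\) of \(m\) and within \(O(k\Delta)\) of \(e^{ik\xi}m\). Therefore \(\gamma\abs{m}^2\le2\eta^2\abs{m}^2\lesssim E_k\), and~\eqref{eq:alternative-one} follows again.

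\medskip\noindent
\emph{The case \(\abs{m}^2>1/2\).} Smooth \(\Phi\) at the origin by setting \(\Psi(z):=(1-\chi(8\abs{z}))\Phi(z)\). Then \(\abs{\Psi-\Phi}\le1/4\), so \(\abs{\mu(\Psi(g))}\ge2/5\). As a map of the real plane, \(\Psi\) has first derivatives \(O(k)\) and second derivatives \(O(k^2)\), uniformly. Thus
\[
\Psi(G)-\Psi(g(X))=\partial\Psi(g(X))\,(G-g(X))+\overline\partial\Psi(g(X))\,\overline{(G-g(X))}+O\big(k^2\abs{G-g(X)}^2\big).
\]
Take expectations, using (A4) and its complex conjugate for the linear terms and (A3) for the remainder. This gives \(\bbE\Psi(G)=\mu(\Psi(g))+O(k^2\delta)\). In the same way, \(\bbE\Psi(G)=\mu(\Psi(g'))+O(k^2\delta)\). By (A2), we also have \(\mu(\Psi(g'))=e^{ik\xi}\mu(\Psi(g))+O(k\Delta)\). Comparing the three estimates gives
\begin{equation}
\label{eq:alternative-two}
\eta\lesssim k^2\delta+k\Delta .
\end{equation}

\medskip\noindent
For \(k=1\), condition (A1) puts us in the first case, so
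\[
\cos\xi-\lambda\lesssim\delta+\Delta(\tn{\xi}+\Delta).
\]
For every \(k\ge2\), one of~\eqref{eq:alternative-one} and~\eqref{eq:alternative-two} holds. Since \(\Delta\le1\) and \(\eta\le\pi\), either one gives \(k^{-2}\min\{\eta,\cos\eta-\lambda\}\lesssim\delta+\Delta\). Hence \(\Gamma_\lambda(\xi)\lesssim\delta+\Delta\). These two bounds are the claim.
\end{proof}

\section{Conclusions}

For uniformly bounded observables with prescribed frequencies, the right spectral gap yields a Hoeffding inequality exactly when those frequencies stay away from the finite set \(\cF_\lambda\). The price at a single frequency is \(1/\Gamma_\lambda(\xi)\) up to absolute factors, and random walks on cyclic groups attain it. Two questions remain open. One is the exact constant for a band. The expression \((1+\lambda)/(\cos\omega-\lambda)\) agrees with Proposition~\ref{prop:zero} at \(\omega=0\) and has the order given by Theorem~\ref{thm:main}(iii), but we do not know whether it is a valid upper bound. The other is whether the upper bounds of Theorem~\ref{thm:main} extend to Hermitian matrix observables with a prefactor polynomial in the dimension.

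\begin{thebibliography}{99}

\bibitem[Bobkov and G\"otze(1999)]{bobkov1999}
Bobkov, S.~G. and G\"otze, F. (1999).
Exponential integrability and transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.}, 163:1--28.

\bibitem[Chatterjee(2023)]{chatterjee2023}
Chatterjee, S. (2023).
Spectral gap of nonreversible Markov chains.
arXiv:2310.10876.

\bibitem[Fan et~al.(2021)]{fan2021}
Fan, J., Jiang, B., and Sun, Q. (2021).
Hoeffding's inequality for general Markov chains and its applications to statistical learning.
\emph{J. Mach. Learn. Res.}, 22(139):1--35. arXiv:1802.00211.

\bibitem[Goldberg et~al.(1975)]{goldberg1975}
Goldberg, M., Tadmor, E., and Zwas, G. (1975).
Numerical radius of positive matrices.
\emph{Linear Algebra Appl.}, 12:209--214.

\bibitem[Guillin et~al.(2009)]{guillin2009}
Guillin, A., L\'eonard, C., Wu, L., and Yao, N. (2009).
Transportation-information inequalities for Markov processes.
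\emph{Probab. Theory Related Fields}, 144:669--695.

\bibitem[Huang and Li(2024)]{huang2024}
Huang, D. and Li, X. (2024).
Bernstein-type inequalities for Markov chains and Markov processes: a simple and robust proof.
arXiv:2408.04930.

\bibitem[Kachaiev(2026)]{kachaiev2026}
Kachaiev, O. (2026).
A short operator proof of Hoeffding inequalities for Markov chains.
arXiv:2609.23098.

\bibitem[Karpelevi\v{c}(1951)]{karpelevic1951}
Karpelevi\v{c}, F.~I. (1951).
On the characteristic roots of matrices with nonnegative elements.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 15:361--383.

\bibitem[Le\'on and Perron(2004)]{leon2004}
Le\'on, C.~A. and Perron, F. (2004).
Optimal Hoeffding bounds for discrete reversible Markov chains.
\emph{Ann. Appl. Probab.}, 14:958--970.

\bibitem[Marton(1996)]{marton1996}
Marton, K. (1996).
Bounding \(\bar d\)-distance by informational divergence: a method to prove measure concentration.
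\emph{Ann. Probab.}, 24:857--866.

\bibitem[Paulin(2015)]{paulin2015}
Paulin, D. (2015).
Concentration inequalities for Markov chains by Marton couplings and spectral methods.
\emph{Electron. J. Probab.}, 20. arXiv:1212.2015.

\bibitem[Pearcy(1966)]{pearcy1966}
Pearcy, C. (1966).
An elementary proof of the power inequality for the numerical radius.
\emph{Michigan Math. J.}, 13:289--291.

\bibitem[Rao(2019)]{rao2019}
Rao, S. (2019).
A Hoeffding inequality for Markov chains.
\emph{Electron. Commun. Probab.}, 24. arXiv:1806.11519.

\bibitem[Wielandt(1950)]{wielandt1950}
Wielandt, H. (1950).
Unzerlegbare, nicht negative Matrizen.
\emph{Math. Z.}, 52:642--648.

\bibitem[Wu(2000)]{wu2000}
Wu, L. (2000).
A deviation inequality for non-reversible Markov processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 36:435--445.

\bibitem[Zhu(2026)]{zhu2026}
Zhu, J.-X. (2026).
Bernstein-type inequalities for Markov processes via resolvent estimates.
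arXiv:2611.21444.

\end{thebibliography}

\end{document}
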